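\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\wh}[1]{\widehat{#1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tw}{tw}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Sparse spectrum slicing on graphs with small separators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A localized spectrum slicing (LSS) basis set of a Hermitian matrix $A$ of order
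$n$ consists of approximate eigenvectors that nearly span the spectral subspace
of a window of half-width $\sigma$. The original construction is sparse when the
balls of radius about $1/\sigma$ in the graph of $A$ are small, which fails
already for trees. We ask how many nonzeros are really needed, and show that the
answer is governed by separators. If $\norm{A}_2\le1$ and every $N$-vertex
subgraph has treewidth $O(N^{1-1/d})$, then there is an LSS basis set of accuracy
$\eps$ with $n\sigma^{1-d}$ nonzeros, up to a factor polylogarithmic in
$n/(\sigma\eps)$. For planar graphs this is $n/\sigma$. No assumption is made on
degrees, growth or spectral gaps. The exponent of $\sigma$ is optimal for every
integer $d\ge2$. Moreover, a subgraph-closed class of graphs admits a bound
$n\,\mathrm{poly}(1/\sigma,\log n)$ at accuracy $\eps=\sigma$ if and only if it
has strongly sublinear separators. The main tool is a decay estimate for the
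singular values of off-diagonal blocks of the resolvent, in which the distance is
replaced by the average length of vertex-disjoint paths.
\end{abstract}

\section{Introduction}\label{sec:intro}

Consider a sparse Hermitian matrix $A$ of order $n$, scaled so that
$\norm{A}_2\le1$, and suppose that the eigenvectors with eigenvalues within
distance $\sigma$ of a number $\mu$ are wanted. These vectors are usually dense
and their number may be proportional to $n$, so even storing them has quadratic
cost. Lin~\cite{Lin} proposed to store a sparse spanning set instead. For
\[
f_{\sigma,\mu}(x)=e^{-(x-\mu)^2/\sigma^2},
\]
the entries of the \emph{localized spectrum slicing (LSS) operator}
$f_{\sigma,\mu}(A)$ decay exponentially with the graph distance, on the scale
$1/\sigma$. One divides the vertices into \emph{elements}, adds to each a
neighborhood of radius about $1/\sigma$ to get an \emph{extended element}, and
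compresses the corresponding block of the operator. The resulting vectors form
the \emph{LSS basis set}.

This procedure can be run on any sparse matrix, but its output is guaranteed to
be sparse only if the neighborhoods are small. In a large complete binary tree
their size is exponential in $1/\sigma$. In a star they are the whole graph, and
the operator is in fact dense: if $A$ is the adjacency matrix of the star divided
by $\sqrt{n-1}$, then the entry of $f_{\sigma,0}(A)$ between any two distinct
leaves is $-(1-e^{-1/\sigma^2})/(n-1)$. Neighborhoods can also be large in
strongly graded meshes. Sparse direct solvers handle all these graphs well,
because they have small separators. This suggests the following question.
\emph{How many nonzeros must an LSS basis set have, and which property of the
graph decides this?}

\subsection{Contribution}

Let $\mc G(b,d)$ be the class of graphs in which every subgraph with $N$ vertices
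has treewidth at most $bN^{1-1/d}-1$. For suitable $b$ it contains all trees when
$d=1$, all planar graphs when $d=2$, and the well-shaped meshes in $\mathbb R^d$,
however they are graded. By an LSS basis set of accuracy $\eps$ we mean a set of
vectors that lies in the spectral subspace of $[\mu-2\sigma,\mu+2\sigma]$ and
spans that of $[\mu-\sigma,\mu+\sigma]$, both up to an error $\eps$
(Definition~\ref{def:lss}).

We prove that if the graph of $A$ is in $\mc G(b,d)$, then there is an LSS basis
set with at most
\begin{equation}\label{eq:intro}
n\,\sigma^{1-d}\Bigl(Cb\log^7\frac{n}{\sigma\eps}\Bigr)^d
\end{equation}
nonzeros, where $C$ is an absolute constant (Theorem~\ref{thm:basis}). It has no
more vectors than there are eigenvalues in $[\mu-2\sigma,\mu+2\sigma]$. The LSS
operator itself is within $\eps$ of a product of two matrices with this many
nonzeros, one of which is unitary (Theorem~\ref{thm:operator}). For comparison,
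$\sigma n$ vectors supported on cubes of side $1/\sigma$ in a $d$-dimensional
grid have $n\sigma^{1-d}$ entries. Thus, up to logarithms, having the separators
of a grid is as good as being a grid.

We then prove two converses. For each integer $d\ge2$ there are matrices on the
$d$-dimensional grid, planar when $d=2$, for which every LSS basis set of small
constant accuracy has $\Omega(n\sigma^{1-d})$ nonzeros
(Theorem~\ref{thm:sharp}). And a subgraph-closed class admits a bound
$n\,\mathrm{poly}(1/\sigma,\log n)$ at accuracy $\eps=\sigma$ only if it is
contained in some $\mc G(b,d)$ (Theorem~\ref{thm:char}).

The upper bound rests on Theorem~\ref{thm:decay}, which holds on every graph. It
says that the $k$-th singular value of an off-diagonal block of the resolvent is
exponentially small in the least average length of $k$ vertex-disjoint paths
between its rows and columns. A few short paths therefore cost only a few
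dimensions, no matter how large they make the neighborhoods.

Our results concern the size of the basis set. We do not claim that it can be
computed in nearly linear time, and we do not bound its condition number.

\subsection{Related work}

Exponential decay of entries goes back to Demko, Moss and Smith~\cite{DMS} for
inverses and to Benzi and Golub~\cite{BG} for analytic functions; see~\cite{BBR}.
It underlies~\cite{Lin}, the selected columns of the density matrix~\cite{DLY},
and the recent eigensolver~\cite{HNP} for graded banded matrices. A second line
of work bounds the numerical rank of off-diagonal blocks of functions of banded
or quasiseparable matrices~\cite{KS,MR}, and makes no use of distance.
Theorem~\ref{thm:decay} combines the two effects. The link between disjoint paths
and the order of vanishing of a minor, which we use in its proof, is known in the
theory of structured systems~\cite{vdW}.

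Nested dissection~\cite{LRT} uses separators to obtain sparse triangular factors
of $zI-A$. Such factors allow one to apply a filter, but they do not give sparse
filtered vectors. Our unitary matrix is built from nested subspaces in the manner
of the multiwavelets of~\cite{ABCR,TW}, see also~\cite{HMSS}, with singular
vectors of resolvent blocks taking the place of polynomial moments.

The partitioning step uses the duality between vertex weights and flows, and
region growing, as in~\cite{LR,BLR}. Polynomial bounds for related
bounded-radius connectivity parameters appear in~\cite{Bousquet}; here we need
the sharp exponent. The lower bounds use Kashin's theorem~\cite{Kashin}, the
tensor product argument of~\cite{IS}, and the idea of finding graphs of degree
three inside shallow clique minors, as in~\cite{DN}. We are not aware of an
earlier nearly linear bound, or of a lower bound, for LSS basis sets on trees or
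planar graphs.

\subsection{Contents}

Section~\ref{sec:prelim} fixes the definitions and proves the decay estimate.
Section~\ref{sec:lss} gives the partitioning, the algorithm and the bound
\eqref{eq:intro}. Section~\ref{sec:lower} contains the lower bounds, and
section~\ref{sec:conclusion} lists some open problems.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

Throughout, $A$ is Hermitian of order $n\ge2$ with $\norm{A}_2\le1$, and
\[
\mu\in[-1,1],\qquad 0<\sigma\le1,\qquad 0<\eps\le\tfrac12,\qquad
L=\log\frac{n}{\sigma\eps}>1 .
\]
The graph $G$ of $A$ has vertex set $\mc V=\{1,\dots,n\}$ and an edge $ij$
whenever $i\ne j$ and $A_{ij}\ne0$. We write $M_{X,Y}$ for a submatrix of $M$, and
$s_1(M)\ge s_2(M)\ge\cdots$ for the singular values, padded with zeros. Norms
without a subscript are Euclidean or spectral. The letters $C$ and $c$ denote
positive absolute constants that may change from line to line. The spectral
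projector of $A$ for $[\mu-a,\mu+a]$ is $\Pi_a$.

\begin{definition}\label{def:lss}
A matrix $U\in\mathbb C^{n\times n_b}$ with unit columns is an \emph{LSS basis
set with parameters $(\mu,\sigma,\eps)$} if
\begin{enumerate}
\item[(L1)] $\norm{(I-\Pi_{2\sigma})U}\le\eps$, and
\item[(L2)] every unit vector in the range of $\Pi_\sigma$ is within distance
$\eps$ of the column space of $U$.
\end{enumerate}
\end{definition}

For real $b,d\ge1$, a graph belongs to $\mc G(b,d)$ if
$\tw(H)+1\le bN^{1-1/d}$ for every subgraph $H$ with $N\ge1$ vertices. Treewidth
enters only through two facts. First, for any nonnegative vertex weights on $H$,
one can delete at most $\tw(H)+1$ vertices so that each remaining component has
at most half of the total weight~\cite{RS}. Second, if every subgraph of $H$ has
a balanced separator of order at most $k$, then $\tw(H)\le105k$
\cite[Theorem~8]{DN}. Here \emph{balanced} means that each side contains at most
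two thirds of the vertices.

Hence a subgraph-closed class lies in some $\mc G(b,d)$ exactly when it has
\emph{strongly sublinear separators}, that is, balanced separators of order
$O(N^{1-\delta})$ for some $\delta>0$. One can take $d=2$ for graphs excluding a
fixed minor~\cite{AST}. The exponent $d$ is valid for well-shaped meshes in
$\mathbb R^d$ and for the \emph{$d$-dimensional grid}, by which we mean
$\mathbb Z^d$ with the $3^d$-point stencil~\cite{MTTV}.

\subsection{Decay property of singular values}

For disjoint $X,Y\subset\mc V$, let $\ell_k(X,Y)$ be the least total number of
edges in $k$ vertex-disjoint paths from $X$ to $Y$, and $\ell_k(X,Y)=\infty$ if
there are no such paths. Every $z\notin[-1,1]$ can be written as
$z=(\zeta+\zeta^{-1})/2$ with $0<\abs\zeta<1$. Put $\chi(z)=1/\abs\zeta$, the
parameter of the Bernstein ellipse through $z$. Since
$\abs{\im z}\le(\chi-\chi^{-1})/2\le\chi-1$, the condition
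$\abs{\im z}\ge\sigma$ implies $\chi(z)\ge1+\sigma$.

\begin{theorem}\label{thm:decay}
Let $X,Y\subset\mc V$ be disjoint, let $1<\chi_0<\chi=\chi(z)$, and let $s_j$ be
the singular values of $[(zI-A)^{-1}]_{X,Y}$. Then for all $k\ge1$,
\begin{equation}\label{eq:decay0}
(s_1\cdots s_k)^{1/k}\le\frac2\chi\Bigl(\frac{\chi_0}{\chi_0-1}\Bigr)^2
\Bigl(\frac{\chi_0}{\chi}\Bigr)^{\ell_k(X,Y)/k}.
\end{equation}
In particular, if $\chi(z)\ge1+\sigma$, then
\begin{equation}\label{eq:decay}
s_k\le\frac{18}{\sigma^2}\exp\Bigl(-\frac{\sigma\,\ell_k(X,Y)}{4k}\Bigr).
\end{equation}
\end{theorem}

\begin{proof}
We may assume $k\le\min(\abs X,\abs Y)$. Let $N(\zeta)=(1+\zeta^2)I-2\zeta A$, so
that $(zI-A)^{-1}=2\zeta N(\zeta)^{-1}$. The eigenvalues of $N(\zeta)$ have the
form $(1-\zeta e^{i\phi})(1-\zeta e^{-i\phi})$ with $\phi$ real. Thus $N^{-1}$ is
analytic in the unit disk and $\norm{N(\zeta)^{-1}}\le(1-\abs\zeta)^{-2}$. Let
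$\Phi(\zeta)$ be the matrix of all $k\times k$ minors of $[N(\zeta)^{-1}]_{X,Y}$.
Its norm is the product of the $k$ largest singular values of that block, so
$\norm{\Phi(\zeta)}\le(1-\abs\zeta)^{-2k}$.

We claim that $\Phi$ vanishes to order at least $\ell_k=\ell_k(X,Y)$ at
$\zeta=0$. For $\mc I\subset X$ and $\mc J\subset Y$ of size $k$, Jacobi's
identity gives
\[
\det[N^{-1}]_{\mc I,\mc J}=\pm\frac{\det N_{\mc J^c,\mc I^c}}{\det N},
\qquad \det N(0)=1 .
\]
Each term of the numerator is $\pm\prod_{v\notin\mc J}N_{v,\pi(v)}$ for a
bijection $\pi:\mc J^c\to\mc I^c$. A vertex $i\in\mc I$ is in the domain of $\pi$
but not in its range. By injectivity, the sequence $i,\pi(i),\pi^2(i),\dots$ never
repeats and so ends in $\mc J$, and the $k$ sequences are disjoint. If the term is
not identically zero, they are paths in $G$. Each of their edges contributes an
off-diagonal entry of $N$, which is a multiple of $\zeta$. This proves the claim,
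and shows that $\Phi=0$ if $\ell_k=\infty$.

The maximum principle for $\zeta^{-\ell_k}\Phi(\zeta)$ on
$\abs\zeta\le1/\chi_0$ now gives
\[
\norm{\Phi(\zeta)}\le(\chi_0/\chi)^{\ell_k}(1-1/\chi_0)^{-2k}
\qquad\text{for }\abs\zeta=1/\chi .
\]
Multiplying by $\abs{2\zeta}^k$ yields \eqref{eq:decay0}. For \eqref{eq:decay},
take $\chi_0=1+\sigma/2$, so that $\chi_0/\chi\le1-\sigma/4$.
\end{proof}

\begin{remark}
For $k=1$, Theorem~\ref{thm:decay} is the usual decay in the geodesic distance.
If $X$ and $Y$ can be separated by deleting fewer than $k$ vertices, it gives the
usual rank bound $s_k=0$. We need it in between, where there are many disjoint
paths but most of them are long.
\end{remark}

The next lemma is a standard way of passing from resolvents to Gaussians.

\begin{lemma}\label{lem:poles}
There are $m\le C\log^{3/2}(1/\eps)$ points $t_j$ with $\abs{\im t_j}=1$ that
have the following property. If $g$ is entire and $\abs{g(t)}\le e^{-(\re t)^2}$
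for $\abs{\im t}\le2$, then there are coefficients $c_j$ with
$\sum_j\abs{c_j}\le C$ and
\[
\sup_{x\in\mathbb R}\Bigl|g(x)-\sum_{j=1}^m\frac{c_j}{t_j-x}\Bigr|\le C\eps .
\]
\end{lemma}

\begin{proof}
By Cauchy's formula,
\[
g(x)=\frac1{2\pi i}\int_{\mathbb R}
\Bigl(\frac{g(u-i)}{u-i-x}-\frac{g(u+i)}{u+i-x}\Bigr)du .
\]
In the strip $\abs{\im u}\le1/2$ the integrand is analytic and bounded by
$Ce^{-(\re u)^2}$, uniformly in real $x$. The trapezoidal rule with step
$h=1/\log(1/\eps)$ therefore has error at most $Ce^{-\pi/h}\le C\eps$
\cite[Theorem~5.1]{TrW}. Dropping the nodes with
$\abs u>h+\sqrt{\log(1/\eps)}$ costs another $C\eps$. The remaining nodes $u$
give the points $u\pm i$.
\end{proof}

\section{Sparse spectrum slicing}\label{sec:lss}

In this section $G\in\mc G(b,d)$.

\subsection{Domain partitioning}

We want to split any set of vertices into two slightly overlapping parts, so that
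few short disjoint paths cross the overlap. For $R\ge1$ and weights
$\omega:\mc V\to[0,\infty)$, give the edge $uv$ the length
$\omega(u)+\omega(v)+1/R$. Let $\varrho$ be the resulting shortest path distance,
which is infinite between components.

\begin{lemma}\label{lem:spread}
There are absolute constants $\beta\in(0,\frac18)$ and $C_1\ge3$ with the
following property. Let $K=\lceil(C_1b\log n)^dR^{d-1}\rceil$, and let
$Q\subset\mc V$ with $\abs Q\ge K$. Then there are weights with
$\sum_v\omega(v)=K$ such that every $\varrho$-ball of radius $\beta$ contains at
most $(1-\beta)\abs Q$ points of $Q$.
\end{lemma}

\begin{proof}
We use the existence of expanders~\cite{HLW} in the following form. For an
absolute constant $D$ and every $K\ge2$, there is a loopless multigraph $\Gamma$
on $\{1,\dots,K\}$, of maximum degree at most $D$, in which every set of
$j\le K/2$ vertices has at least $j$ outgoing edges. Put $\beta=1/(64D)$.

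Let $x,y$ be independent and uniform in $Q$. If a ball of radius $\beta$ contains
more than $(1-\beta)\abs Q$ points of $Q$, then
\begin{equation}\label{eq:game}
\mathbb E\min\{\varrho(x,y),1\}\le4\beta .
\end{equation}
So suppose that \eqref{eq:game} holds for all weights of total $K$. We derive a
contradiction.

A \emph{routing} assigns to each pair in $Q\times Q$ either a path joining the
pair or the symbol ``fail''. Its cost is the average length of the paths, with
each failure counted as $1$. The cost is affine in $\omega$, and its minimum over
all routings is the left side of \eqref{eq:game}. By the minimax theorem, there
is a random routing whose expected cost is at most $4\beta$ for every $\omega$.
Let $p$ be the path that it assigns to the independent random pair $(x,y)$, with
$p=\emptyset$ on failure, and let $\abs p$ be its number of edges. Putting all
the weight on a single vertex $v$ gives
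\[
\Pr(\text{fail})\le4\beta,\qquad \mathbb E\abs p\le4\beta R,\qquad
\Pr(v\in p)\le\frac{4\beta}K+\frac1{\abs Q^2}\le\frac1K ,
\]
where the term $\abs Q^{-2}$ accounts for $x=y=v$.

Draw $x_1,\dots,x_K$ independently and uniformly from $Q$. For every edge $ij$ of
$\Gamma$, route the pair $(x_i,x_j)$ with an independent copy of the random
routing. There are at most $DK/2$ edges. By Markov's inequality, each of the
following two statements fails with probability at most $1/4$:
\begin{enumerate}
\item[(a)] there are at most $K/8$ failures;
\item[(b)] the paths have at most $KR/8$ edges in total.
\end{enumerate}
Split the edges of $\Gamma$ into $2D$ matchings. Within a matching the paths are
independent and there are at most $K/2$ of them. Hence a given vertex lies on
$a$ or more of them with probability at most $2^{-a}$. Take
$a=\lceil\log_2(8Dn)\rceil$. By a union bound, the following also fails with
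probability at most $1/4$:
\begin{enumerate}
\item[(c)] every vertex lies on at most $2Da\le C\log n$ of the paths.
\end{enumerate}

Fix an outcome that satisfies (a)--(c). Let $H$ be the union of the paths and the
vertices $x_i$. It has at most $2KR$ vertices. Give a vertex $v$ the weight
$\#\{i:x_i=v\}$. There is a set $S$ of at most $b(2KR)^{1-1/d}$ vertices such
that each component of $H-S$ has weight at most $K/2$. Group the indices $i$
according to the component that contains $x_i$, and let each $i$ with $x_i\in S$
form its own group. Every group has at most $K/2$ members, so at least $K/2$
edges of $\Gamma$ join different groups. Each such edge either failed or has a
path that meets $S$. Therefore
\[
K/2\le K/8+Cb\,(2KR)^{1-1/d}\log n .
\]
This gives $K^{1/d}\le CbR^{1-1/d}\log n$, which is false if $C_1$ is large
enough.
\end{proof}

From now on let $h=\lceil4\beta^{-1}\log n\rceil$.

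\begin{proposition}\label{prop:split}
For every $r\ge1$ there is an integer $k$ with
$2\le k\le(Cb\log^3n)^dr^{d-1}$ such that the following holds. Every
$Q\subset\mc V$ with $\abs Q\ge k$ has a partition $Q=P_1\cup P_2$ and subsets
$P_a\subset Q_a\subset Q$, $a=1,2$, with
\begin{gather}
\abs{Q_a}\le(1-\beta/4)\abs Q,\qquad
\abs{Q_1}+\abs{Q_2}\le(1+1/h)\abs Q,\label{eq:sizes}\\
\ell_k(Q\setminus Q_a,\,P_a)\ge kr .\label{eq:paths}
\end{gather}
The paths in \eqref{eq:paths} are allowed to leave $Q$.
\end{proposition}

\begin{proof}
Put $J=\lceil2h\log n\rceil$, $\eta=\beta/(2J)$ and $R=2r/\eta$. Take $K$ and
$\omega$ from Lemma~\ref{lem:spread}, and let $k=\lceil4K/\eta\rceil\ge K$. Since
$1/\eta\le C\log^2n$, the bound on $k$ holds.

Start with $X=Z=\emptyset$ and $Y=Q$, and repeat the following step. Pick
$x\in Y$ and write $B(t)=\{v\in Y:\varrho(v,x)\le t\}$. Since $(1+1/h)^J\ge n$,
there is $t\in\{0,2\eta,\dots,2(J-1)\eta\}$ with
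$\abs{B(t+2\eta)}\le(1+1/h)\abs{B(t)}$. Move $B(t)$ from $Y$ to $X$, and move the
rest of $B(t+2\eta)$ from $Y$ to $Z$. Stop as soon as
$\abs X+\abs Z\ge\beta\abs Q/2$. As $t+2\eta\le\beta$, one step moves at most
$(1-\beta)\abs Q$ points. At the end we have
\[
\varrho(X,Y)>2\eta,\qquad \abs Z\le\abs X/h,\qquad
\abs X\ge\beta\abs Q/4,\qquad \abs X+\abs Z\le(1-\beta/2)\abs Q .
\]
Define
\[
Q_1=X\cup Z,\qquad Q_2=Y\cup Z,\qquad
P_1=\{v\in Q:\varrho(v,X)\le\eta\},\qquad P_2=Q\setminus P_1 .
\]
Then \eqref{eq:sizes} holds, and $\varrho(Q\setminus Q_a,P_a)>\eta$ for $a=1,2$.
In particular $P_a\subset Q_a$.

Consider $k$ disjoint paths from $Q\setminus Q_a$ to $P_a$, with $\ell$ edges in
total. Each vertex weight is counted at most twice in their total length, so
$k\eta\le2K+\ell/R$. Since $2K\le k\eta/2$, we get $\ell\ge Rk\eta/2=kr$.
\end{proof}

\subsection{Algorithm}

As in~\cite{Lin}, we use elements $E_\kappa$ and extended elements $Q_\kappa$.
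They now form a hierarchy, and $Q_\kappa$ need not contain a neighborhood of
$E_\kappa$. The few directions that leak out of $Q_\kappa$ are handed to the
ancestors of $\kappa$. The input consists of shifts $z_1,\dots,z_m$ and a
parameter $r$, which determines $k$ by Proposition~\ref{prop:split}.

\medskip
\noindent\textbf{Algorithm 1.} \emph{Multilevel orthonormal basis.}
\begin{enumerate}
\item Build a binary tree whose root has $E=Q=\mc V$. A node $\kappa$ with
$\abs{Q_\kappa}<k$ is a leaf. Otherwise apply Proposition~\ref{prop:split} to
$Q_\kappa$, and give $\kappa$ two children with element $E_\kappa\cap P_a$ and
extended element $Q_a$, $a=1,2$.
\item For a node $\kappa$ with parent $\kappa^-$, let $\mc S_\kappa$ be spanned
by the leading $k-1$ right singular vectors (all of them, if there are fewer) of
each of the $m$ blocks
\[
[(z_jI-A)^{-1}]_{Q_{\kappa^-}\setminus Q_\kappa,\;E_\kappa},
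\]
extended by zero. At the root let $\mc S_\kappa=\{0\}$.
\item Let $\mc N_\kappa$ be the space of vectors supported in $E_\kappa$ that are
orthogonal to $\mc S_\kappa$ and to $\mc S_{\kappa'}$ for all ancestors $\kappa'$
of $\kappa$.
\item Let $\mc W_\kappa$ be the orthogonal complement in $\mc N_\kappa$ of the
spaces $\mc N$ of its children. At a leaf, $\mc W_\kappa=\mc N_\kappa$. Collect
orthonormal bases of all the $\mc W_\kappa$ as the columns of $W$.
\end{enumerate}

For a matrix $M$ of the same size as $W$, let $\mc T(M)$ be the truncation that
keeps only the rows in $Q_\kappa$ in each column belonging to node $\kappa$.

\begin{theorem}\label{thm:resolvent}
Let $G\in\mc G(b,d)$ and $\chi(z_j)\ge1+\sigma$ for $j=1,\dots,m$. Put
$\nu_0=m(CbL^5)^d\sigma^{1-d}$. For a suitable $r$, Algorithm~1 returns a unitary
matrix $W$ with at most $\nu_0$ nonzeros in each row. The truncation $\mc T$
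keeps at most $n\nu_0$ entries, and
\[
\norm{(z_jI-A)^{-1}W-\mc T\bigl((z_jI-A)^{-1}W\bigr)}\le\eps,
\qquad j=1,\dots,m .
\]
\end{theorem}

\begin{proof}
Take
\[
r=\frac4\sigma\log\frac{18\sqrt{nh}}{\sigma^2\eps}\le\frac{CL}\sigma,
\qquad\text{so that}\qquad k\le(CbL^4)^dL^{-1}\sigma^{1-d}.
\]
By \eqref{eq:sizes} and $(1-\beta/4)^hn\le1$, the tree has depth at most $h$. On
each level the sum of the $\abs{Q_\kappa}$ is at most $(1+1/h)^hn\le en$. By
induction $E_\kappa\subset Q_\kappa$, and the elements of two children partition
that of their parent.

The spaces $\mc N$ of two children are orthogonal, since their supports are
disjoint, and both lie in the space of the parent. At the root
$\mc N=\mathbb C^n$. Hence $\mathbb C^n$ is the orthogonal sum of the
$\mc W_\kappa$, and $W$ is unitary.

At most $mkh$ linear conditions define $\mc N_\kappa$, so
$\abs{E_\kappa}-mkh\le\dim\mc N_\kappa\le\abs{E_\kappa}$. It follows that
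$\dim\mc W_\kappa\le2mkh$ at an inner node. At a leaf
$\dim\mc W_\kappa\le\abs{Q_\kappa}<k$. A vertex lies in at most one element on
each level, so a row of $W$ has at most $2mkh(h+1)$ nonzeros. The truncation
keeps
\[
\sum_\kappa\abs{Q_\kappa}\dim\mc W_\kappa\le2mkh(h+1)\,en
\]
entries. Since $h\le CL$, both counts are as claimed.

Finally, let $w\in\mc W_\kappa$ be a unit vector. The complement of $Q_\kappa$ is
the disjoint union of at most $h$ sets $Q_{\iota^-}\setminus Q_\iota$, where
$\iota$ runs through the nodes other than the root on the path from the root to
$\kappa$. For each such $\iota$, the vector $w$ is supported in $E_\iota$ and
orthogonal to $\mc S_\iota$. So the restriction of $(z_jI-A)^{-1}w$ to
$Q_{\iota^-}\setminus Q_\iota$ is bounded in norm by the $k$-th singular value of
the block in step~2. By \eqref{eq:paths} and \eqref{eq:decay}, this is at most
$18\sigma^{-2}e^{-\sigma r/4}=\eps/\sqrt{nh}$. Thus truncation changes each
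column by at most $\eps/\sqrt n$, and the whole matrix by at most $\eps$ in the
Frobenius norm.
\end{proof}

\begin{remark}
Real shifts are allowed. If the spectrum of $A$ lies in $[\tau,1]$ with $\tau>0$,
apply Theorem~\ref{thm:resolvent} to $(1+\tau)I-A$ with $z=1+\tau$ and
$\sigma=\sqrt\tau$. This approximates $A^{-1}$ by a product of two matrices with
$n\tau^{-(d-1)/2}$ nonzeros each, up to the same kind of logarithmic factor.
\end{remark}

\subsection{The LSS operator and the LSS basis set}

\begin{theorem}\label{thm:operator}
Let $G\in\mc G(b,d)$, $F=f_{\sigma,\mu}(A)$ and
$\nu_1=L^{3/2}(CbL^5)^d\sigma^{1-d}$. There are a unitary matrix $W$ with at most
$\nu_1$ nonzeros in each row, and matrices $\wh U,\wh U_B,\wh U_A$ with at most
$n\nu_1$ nonzeros each, such that
\[
\norm{FW-\wh U}\le\eps,\qquad \norm{F^2W-\wh U_B}\le\eps,\qquad
\norm{AF^2W-\wh U_A}\le\eps .
\]
In particular $\norm{f_{\sigma,\mu}(A)-\wh UW^*}\le\eps$.
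\end{theorem}

\begin{proof}
The matrices $F$, $F^2$ and $AF^2$ equal $g((A-\mu I)/\sigma)$ for
$g(t)=e^{-t^2}$, $e^{-2t^2}$ and $(\mu+\sigma t)e^{-2t^2}$. After division by an
absolute constant, each $g$ satisfies the hypothesis of Lemma~\ref{lem:poles}.
With $z_j=\mu+\sigma t_j$, each of the three matrices is therefore within $C\eps$
of a sum $\sum_jc_j\sigma(z_jI-A)^{-1}$ with $\sum_j\abs{c_j}\le C$. Apply
Theorem~\ref{thm:resolvent} to these $m\le CL^{3/2}$ shifts, and use the matrices
$\sum_jc_j\sigma\,\mc T((z_jI-A)^{-1}W)$. The errors are at most $C\eps$, and it
remains to replace $\eps$ by $\eps/C$.
\end{proof}

\begin{theorem}\label{thm:basis}
Let $G\in\mc G(b,d)$ and $\nu=(CbL^7)^d\sigma^{1-d}$. Then $A$ has an LSS basis
set $U$ with parameters $(\mu,\sigma,\eps)$ that has at most $n\nu$ nonzeros and
$n_b\le\rank\Pi_{2\sigma}$ linearly independent columns. Each of the projected
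matrices $A_U=U^*AU$ and $B_U=U^*U$ is within $\eps$ of a matrix with at most
$n\nu^2$ nonzeros.
\end{theorem}

\begin{proof}
Put $\theta=\eps/(10n)$ and $\lambda=\log(1/\theta)$, so that $1<\lambda\le CL$.
Apply Theorem~\ref{thm:operator} with width $\sigma/\sqrt\lambda$ and accuracy
$\theta^5$. This changes $L$ by at most a constant factor. The resulting $\nu_1$
is at most $\nu$, because $5d+\frac32+\frac{d-1}2\le7d$. The Gaussian is now at
least $\theta$ on $[\mu-\sigma,\mu+\sigma]$, and at most $\theta^4$ outside
$[\mu-2\sigma,\mu+2\sigma]$. Writing $\Pi=\Pi_{2\sigma}$, we have
$\norm{(I-\Pi)\wh U}\le2\theta^4$.

Discard the columns of $\wh U$ of norm less than $\theta^2$, and normalize the
others to obtain $U_1$. Then $\norm{(I-\Pi)U_1}\le2\theta^2$. Among all choices
of $\rank(\Pi U_1)$ columns of $U_1$, let $U$ be one whose image under $\Pi$
spans the largest volume, as in~\cite{GT}. Its columns are independent, there are
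at most $\rank\Pi$ of them, and (L1) holds. By Cramer's rule,
$\Pi U_1=\Pi UT$ for a matrix $T$ with entries of modulus at most $1$. Hence
$\norm T\le n$ and
\[
\norm{U_1-UT}=\norm{(I-\Pi)(U_1-UT)}\le2(n+1)\theta^2 .
\]

Let $x$ be a unit vector in the range of $\Pi_\sigma$, and put $y=W^*F^{-1}x$.
Then $\norm y\le1/\theta$ and $\norm{\wh Uy-x}\le\theta^4$. The discarded columns
contribute at most $\sqrt n\,\theta$ to $\wh Uy$, and all columns have norm at
most $2$. So there is $y_1$ with $\norm{y_1}\le2/\theta$ and
$\norm{U_1y_1-x}\le\theta^4+\sqrt n\,\theta$. Therefore
\[
\norm{UTy_1-x}\le\theta^4+\sqrt n\,\theta+4(n+1)\theta\le\eps ,
\]
which is (L2).

The matrices $\wh U^*\wh U$ and $\wh U^*A\wh U$ are within $4\theta^5$ of
$W^*\wh U_B$ and $W^*\wh U_A$, respectively. Each of the latter has at most
$n\nu^2$ nonzeros, since a row of $W$ has at most $\nu$. We obtain $B_U$ and $A_U$
by passing to principal submatrices and scaling rows and columns by factors of at
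most $\theta^{-2}$. The error becomes at most $4\theta\le\eps$.
\end{proof}

\section{Lower bounds}\label{sec:lower}

In our examples $\mu=0$, and the only eigenvalue in the window is zero. Call a
subspace \emph{$(N,\delta)$-spread}, where $0<\delta\le1$, if
$\norm{x-y}\ge\delta\norm x$ for every $x$ in the subspace and every $y$ with at
most $N$ nonzeros.

\begin{lemma}\label{lem:count}
Suppose that $\ker A$ is $(N,\delta)$-spread and that all nonzero eigenvalues of
$A$ exceed $2\sigma$ in modulus. If $\eps\le\delta/4$, then every LSS basis set
with parameters $(0,\sigma,\eps)$ has at least $N\dim\ker A$ nonzeros.
\end{lemma}

\begin{proof}
Here $\Pi_\sigma=\Pi_{2\sigma}$ projects onto $\ker A$. By (L2) there are at
least $\dim\ker A$ columns. For a column $u$, put $x=\Pi_\sigma u$. By (L1),
$\norm{u-x}\le\eps<\delta(1-\eps)\le\delta\norm x$. So $u$ has more than $N$
nonzeros.
\end{proof}

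\subsection{Grids}

The kernel in the next proposition consists of all runs of a linear circuit,
chosen so that every nonzero input is spread out for a fixed fraction of the
time.

\begin{proposition}\label{prop:circuit}
For every integer $q\ge1$ there is $c_q\in(0,1)$ such that for every integer
$m\ge2$ there is a real symmetric matrix $A_{q,m}$, with zero diagonal, norm at
most $1$ and order at most $m^{q+1}/c_q$, that has the following properties.
\begin{enumerate}
\item[(i)] Its graph has maximum degree at most $3$, is a subgraph of the
$(q+1)$-dimensional grid, and is planar if $q=1$.
\item[(ii)] Its kernel has dimension $m^q$ and is $(c_qm^{q+1},c_q)$-spread.
\item[(iii)] Its nonzero eigenvalues have modulus at least $c_q/m$.
\end{enumerate}
\end{proposition}

\begin{proof}
By Kashin's theorem~\cite{Kashin}, there is a real orthogonal $m\times m$ matrix
$O$ with
\[
\norm x_1+\norm{Ox}_1\ge c_0\sqrt m\,\norm x_2 ,
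\]
where $c_0>0$ is absolute. By considering real and imaginary parts and decreasing
$c_0$, we may assume this for all $x\in\mathbb C^m$. Put $M=m^q$, and
$O_a=O^{a_1}\otimes\cdots\otimes O^{a_q}$ for $a\in\{0,1\}^q$. Then
\begin{equation}\label{eq:tensor}
\sum_a\norm{O_ax}_1\ge c_0^q\sqrt M\,\norm x_2,\qquad x\in\mathbb C^M .
\end{equation}
To see this by induction on $q$, view $x$ as an $m\times m^{q-1}$ matrix and let
$y$ be $x$ stacked on $Ox$. Apply the inductive hypothesis to each row of $y$,
and use
\[
\sum_i\norm{y_{i,:}}_2\ge\Bigl(\sum_j\norm{y_{:,j}}_1^2\Bigr)^{1/2}
\ge c_0\sqrt m\,\norm x_2 .
\]
Put $\gamma=(c_0/2)^q$. By \eqref{eq:tensor}, for each $x$ there is an $a$ with
$\norm{O_ax}_1\ge\gamma\sqrt M\norm x$. Any $\gamma^2M/4$ coordinates carry at
most $\frac\gamma2\sqrt M\norm x$ of this $1$-norm. By Cauchy--Schwarz, for this
$a$,
\begin{equation}\label{eq:flat}
\norm{O_ax-y}\ge\tfrac\gamma2\norm x
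\quad\text{whenever $y$ has at most $\gamma^2M/4$ nonzeros.}
\end{equation}

Changing the signs of rows of $O$ does not affect Kashin's inequality. After such
a change, the parallel Givens QR factorization~\cite{SK} writes $O$ as a product
of at most $2m$ layers. Each layer rotates disjoint pairs of adjacent coordinates
by angles $\phi\in[-\pi/2,\pi/2]$. Each rotation is a product of three shears,
with multipliers $-\tan(\phi/2)$, $\sin\phi$ and $-\tan(\phi/2)$, all of modulus
at most $1$. Thus applying $O^{\pm1}$ in one tensor factor takes at most $6m$
layers of disjoint shears, and each such layer has norm at most $2$.

Run through $\{0,1\}^q$ from $a=0$, changing one coordinate at a time, and insert
$m$ identity layers at each $a$. This gives layers $S_1,\dots,S_T$ of order $M$,
with $T\le7\cdot2^qm$, such that each $O_a$ equals $S_t\cdots S_1$ for at least
$m$ values of $t$. Any product of consecutive layers is an orthogonal matrix
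multiplied by at most two shear layers on each side, so its norm is at most $16$.
For $u=(u_0,\dots,u_T)$ with $u_t\in\mathbb C^M$, define
\[
(Bu)_t=u_t-S_tu_{t-1}\quad(1\le t\le T),\qquad
A_{q,m}=\frac13\begin{pmatrix}0&B^*\\B&0\end{pmatrix}.
\]
Then $\norm B\le3$, and the order of $A_{q,m}$ is $(2T+1)M$.

For $i\in\{1,\dots,m\}^q$, place the unknown $(u_t)_i$ at the point $(2t,i)$ and
the equation $((Bu)_t)_i$ at $(2t-1,i)$. The edges are unit steps along the first
axis, together with at most one diagonal of a unit square for each shear. The
shears in a layer are disjoint, so (i) follows.

Forward substitution with $u_0=0$ gives a right inverse of $B$ of norm at most
$16T$. Hence $\ker A_{q,m}=\ker B\oplus\{0\}$, and all nonzero eigenvalues have
modulus at least $1/(48T)$. This is (iii).

The kernel of $B$ consists of the vectors $u_t=S_t\cdots S_1x$ with
$x\in\mathbb C^M$, and $\norm u\le16\sqrt{T+1}\,\norm x$. Choose $a$ as in
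\eqref{eq:flat}, and choose $m$ times $t$ at which $u_t=O_ax$. If $y$ has at most
$\gamma^2Mm/8$ nonzeros, then $y_t$ has at most $\gamma^2M/4$ nonzeros for at
least half of these times. Thus
$\norm{u-y}\ge\sqrt{m/2}\,\frac\gamma2\norm x\ge c_q\norm u$ for a suitable $c_q$,
which proves (ii).
\end{proof}

\begin{theorem}\label{thm:sharp}
For every integer $d\ge2$ there is $c_d'>0$ with the following property. For
$0<\sigma\le c_d'$ there are real symmetric matrices $A$ of arbitrarily large
order $n$, with $\norm A\le1$, such that every LSS basis set with parameters
$(0,\sigma,\eps)$ and $\eps\le c_d'$ has at least $c_d'\,n\sigma^{1-d}$ nonzeros.
The graph of $A$ is a subgraph of the $d$-dimensional grid of maximum degree at
most $3$, and is planar if $d=2$.
\end{theorem}

\begin{proof}
Take $q=d-1$ and $m=\lfloor c_q/(3\sigma)\rfloor$, which is at least $2$ for
small $c_d'$. Let $A$ be a direct sum of $p\ge1$ copies of $A_{q,m}$. A direct sum
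of $(N,\delta)$-spread subspaces is $(N,\delta)$-spread. By
Lemma~\ref{lem:count}, the number of nonzeros is at least
$pm^q\cdot c_qm^{q+1}\ge c_q^2\,nm^q$.
\end{proof}

\subsection{Graphs without small separators}

To move these examples into other graphs, we must be able to replace edges by
paths of arbitrary lengths.

\begin{lemma}\label{lem:subdivide}
Let $A$ be real symmetric with zero diagonal and $\norm A\le1$. Suppose that its
graph has maximum degree at most $3$, that its kernel is $(N,\delta)$-spread, and
that its nonzero eigenvalues have modulus at least $g\in(0,1]$. Form $H'$ by
replacing each edge by a path with at least $2$ and at most $\ell$ inner
vertices. Then there is a real symmetric $A'$ with graph $H'$ and
$\norm{A'}\le1$, whose kernel has dimension $\dim\ker A$ and is
$(N,c\delta)$-spread, and whose nonzero eigenvalues have modulus at least
$cg/\ell$.
\end{lemma}

\begin{proof}
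For $p\ge2$, let $J_p$ be the $p\times p$ tridiagonal matrix with off-diagonal
entries $1$ and diagonal entries $a_i$. We take all $a_i=0$, except that
$a_1=a_2=a_3=1$ if $p$ is odd. Let $D_{i,j}$ be the principal minor of $-J_p$ on
the indices $i,\dots,j$, with $D_{i,i-1}=1$. The three-term recurrence for these
minors reads
\[
\begin{pmatrix}D_{i,j}&-D_{i+1,j}\\D_{i,j-1}&-D_{i+1,j-1}\end{pmatrix}
=\tau_{a_j}\cdots\tau_{a_i}\quad(i<j),\qquad
\tau_a=\begin{pmatrix}-a&-1\\1&0\end{pmatrix}.
\]
Since $\tau_0^2=-I$ and $\tau_1^3=I$, all these products are bounded, and the full
product is $\pm I$. For $i\le j$ the cofactor formula gives
$(J_p^{-1})_{ij}=\pm D_{1,i-1}D_{j+1,p}/D_{1,p}$. So the entries of $J_p^{-1}$ are
bounded by an absolute constant, and
\[
(J_p^{-1})_{11}=(J_p^{-1})_{pp}=0,\qquad (J_p^{-1})_{1p}=\pm1 .
\]

If the edge $uv$ receives $p$ inner vertices, put the matrix $J_p$ on them. Couple
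$u$ to the first with the entry $\ell^{-1/2}$, and $v$ to the last with the entry
$-\ell^{-1/2}A_{uv}(J_p^{-1})_{1p}$. Let $J$ be the direct sum of these blocks,
and let $Z$ hold the couplings. Then $-Z^TJ^{-1}Z=A/\ell$, and so
\[
3A':=\begin{pmatrix}0&Z^T\\Z&J\end{pmatrix}
=\Lambda^T\begin{pmatrix}A/\ell&0\\0&J\end{pmatrix}\Lambda,\qquad
\Lambda=\begin{pmatrix}I&0\\J^{-1}Z&I\end{pmatrix}.
\]
The absolute row sums of $3A'$ are at most $3$, so $\norm{A'}\le1$. The bound on
the entries of $J_p^{-1}$ gives $\norm{J^{-1}}\le C\ell$. Together with the degree
bound, it also gives $\norm{J^{-1}Z}\le C$, and hence
$\norm{\Lambda^{\pm1}}\le C$. By the Courant--Fischer theorem, this congruence
changes each ordered eigenvalue by a positive factor between $c$ and $C$. This
proves the claim on the eigenvalues. The kernel consists of the vectors
$(x,-J^{-1}Zx)$ with $x\in\ker A$. Such a vector has norm at most $C\norm x$, and
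its distance from any vector with at most $N$ nonzeros is at least
$\delta\norm x$.
\end{proof}

We also use the theorem of Plotkin, Rao and Smith~\cite{PRS}, as stated in
\cite[Theorem~1]{DN}. For all positive integers $l$ and $t$, a graph with $N$
vertices either has a balanced separator of order $O(N/l+lt^2\log N)$, or
contains $t$ disjoint, pairwise adjacent connected subgraphs of radius at most
$l\log_2N$.

\begin{theorem}\label{thm:char}
For a class $\mc C$ of graphs closed under taking subgraphs, the following are
equivalent.
\begin{enumerate}
\item[(a)] $\mc C$ has strongly sublinear separators.
\item[(b)] There is a constant $\alpha>0$ such that every Hermitian $A$ of order
$n\ge2$, with $\norm A\le1$ and graph in $\mc C$, has an LSS basis set with
parameters $(\mu,\sigma,\sigma)$ and at most $n(\sigma^{-1}\log n)^\alpha$
nonzeros, for all $\mu\in[-1,1]$ and $0<\sigma\le1/2$.
\end{enumerate}
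\end{theorem}

\begin{proof}
That (a) implies (b) follows from Theorem~\ref{thm:basis}. Suppose that (b) holds
and (a) fails. Fix an integer $q>5\alpha+2$ and put $\delta=1/(8q+20)$. There are
graphs $G\in\mc C$ with an arbitrarily large number $N$ of vertices and no
balanced separator of order at most $N^{1-\delta}$. Below, $N$ is large and
implied constants may depend on $q$.

Let $m=\lceil N^{2\delta}\rceil$, and apply the theorem above with $l=m$ and
$t=m^{q+2}$. The separator would have order
$O(N^{1-2\delta}+N^{1/2}\log N)$, which is impossible. So $G$ contains $t$
disjoint, pairwise adjacent connected subgraphs of radius at most
$m\log_2N\le m^2$.

Let $H$ be the graph of $A_{q,m}$, and form $H_2$ by subdividing every edge of $H$
twice. Then $H_2$ has maximum degree at most $3$ and $O(m^{q+1})\le t$ vertices.
Assign one of the $t$ subgraphs to each vertex of $H_2$. For each edge of $H_2$,
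choose an edge of $G$ between the two corresponding subgraphs. Inside each
subgraph, at most three endpoints have been chosen. In a breadth-first spanning
tree they are joined to a common vertex by paths that meet only there, each with
at most $2m^2$ edges. This shows that $G$ contains a subdivision $H'$ of $H$ in
which every edge has between $2$ and $13m^2$ inner vertices. In particular
$H'\in\mc C$.

Lemma~\ref{lem:subdivide} gives a matrix $A'$ with graph $H'$ and order
$n=O(m^{q+3})$. Its nonzero eigenvalues have modulus $\Omega(m^{-3})$. Its kernel
has dimension $m^q$ and is $(c_qm^{q+1},c\,c_q)$-spread. Take $\sigma=m^{-4}$. By
Lemma~\ref{lem:count}, every LSS basis set with parameters $(0,\sigma,\sigma)$ has
at least $c_qm^{2q+1}=\Omega(nm^{q-2})$ nonzeros. But (b) gives one with at most
$nm^{5\alpha}$ nonzeros, a contradiction.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

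The sparsity of the LSS operator depends on the size of balls in the graph, while
that of the best LSS basis set is governed by separators. On $\mc G(b,d)$ there
is an LSS basis set with $n\sigma^{1-d}$ nonzeros up to logarithmic factors, and
the exponent is optimal for integers $d\ge2$. A subgraph-closed class without
strongly sublinear separators admits no bound
$n\,\mathrm{poly}(1/\sigma,\log n)$ at accuracy $\eps=\sigma$.

Several problems remain. Suitable weights in Lemma~\ref{lem:spread} can be found
by maximizing the left side of \eqref{eq:game}, which is a linear program, and
Algorithm~1 as stated works with dense blocks of resolvents. A construction in
nearly linear time would be needed for practical use, and we have not optimized
the logarithmic factors. The factorization in Theorem~\ref{thm:operator} has a
unitary right factor, but we have not shown that the subset of columns selected
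in Theorem~\ref{thm:basis} is well conditioned. Finally, we do not know whether,
for every subgraph-closed class, the best exponent of $1/\sigma$ equals the
infimum of $d-1$ over those $d$ for which the class lies in some $\mc G(b,d)$.

\end{document}
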